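# On the Hardness of Unsupervised Domain Adaptation between Bayesian Networks: Optimal Learners and Exact Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the average-case hardness of unsupervised domain adaptation (UDA) when the two domains are Bayesian networks on a common graph. The label is binary, each feature takes $N$ values, the probability tables have the uniform prior, and an arbitrary set of tables is redrawn in the target domain. The learner receives $N^a$ labeled source examples and $N^b$ unlabeled target examples. For every graph, we obtain the posterior of the target label in closed form as $N\to\infty$. This gives the exact limits of the optimal risk and of the Posterior Target Label Uncertainty (PTLU). We require only that $(a,b)$ avoids certain critical lines and that the label's own table is well sampled, which is automatic when the label has no parents. The limits are piecewise constant in $(a,b)$, the phases can be read off the graph, and a polynomial-time learner attains them. We also characterize when the learner performs as well as an oracle that knows the target domain. Identifiability of the target domain turns out to be neither necessary nor sufficient for this.

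## 1 Introduction

In unsupervised domain adaptation (UDA), a learner must classify inputs from a target domain, using labeled data from a source domain and unlabeled data from the target. Most theory bounds the target risk through a discrepancy between the domains, such as the $\mathcal H\Delta\mathcal H$ divergence (Ben-David et al., 2010) or the transfer exponent (Hanneke & Kpotufe, 2019). Dong, Liu and Mao (2025) observed that such measures miss the way in which the two distributions and the classifier are coupled. They placed a prior $\pi$, called a UDA class, on the ground truth, and measured hardness by the optimal average risk $R^*_{m,n}$ and by an entropy, the PTLU. They evaluated these quantities in small geometric examples with infinite samples, and proposed Bayesian networks with a shared structure as a setting in which $\pi$ could be specified in practice.

Domains that differ in some mechanisms of a graphical model have been studied extensively (Schölkopf et al., 2012). Much of this work concerns identifiability. Correa & Bareinboim (2019) treat general graphs in the worst case, while Lipton et al. (2018) and Chen et al. (2022) treat particular shifts. Allman et al. (2009, 2015) and Gordon et al. (2023) give conditions for recovering a network with a hidden node. Two works are closest to ours. Zhang et al. (2020) cast UDA as Bayesian inference on a graph, and suggest that a prior may provide a "soft" form of identifiability. Wu et al. (2024) analyze Bayesian predictors for the graphs $X\to Y$ and $Y\to X$ with a fixed number of parameters. Exact high-dimensional Bayes risks are known for semi-supervised Gaussian mixtures (Lelarge & Miolane, 2019).

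These results do not give the optimal risk for a general network. The difficulty is that the posterior is a sum over all $2^n$ labelings of the target sample. Moreover, at any given sample size, some tables are well sampled and others are not.

In this paper, we compute the posterior for every graph in the limit of large alphabets. The answer is governed by *collisions*, that is, pairs of examples that read the same entry of a table. Collisions are familiar from distribution testing (Batu et al., 2013) and from the UDA lower bound of Ben-David & Urner (2012). We show that frequencies and pairwise collisions contain, asymptotically, everything that the sample says about a target label.

Our contributions are the following.

- We give a closed form for the posterior of the target label (Theorem 1), and hence the exact limits of the optimal risk and of PTLU (Corollary 1).
- We construct a polynomial-time learner that attains these limits.
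- We find the exact sample-size exponents at which the learner matches an oracle that knows the target domain (Corollary 2).
- We exhibit a non-identifiable class in which the oracle is matched, and an identifiable class in which no polynomial sample size suffices.

All proofs are in the Appendix, which opens with a table of notation.

## 2 Problem Formulation

We write $[N]=\{1,\dots,N\}$, and $x_Z$ for the coordinates of $x$ in a set $Z$. A *pair* is a vector $v=(v_+,v_-)$ of positive numbers indexed by the label. Pairs are multiplied and divided componentwise. We set
$$\bar v:=(v_-,v_+),\qquad w(v):=\frac{v_+-v_-}{v_++v_-}.$$

**Model of Nature.** Fix a directed acyclic graph on a label $Y\in\{+1,-1\}$ and features $1,\dots,d$, each with values in $[N]$. Fix a set $S$ of *shifted* nodes, and call the other nodes *invariant*. Nature draws every row of every conditional probability table independently and uniformly from its simplex, which is the prior of Cooper & Herskovits (1992). This defines the source distribution $p(x,y)$. The target distribution $q(x,y)$ keeps the invariant tables and redraws the shifted ones independently.

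If each input is tagged with its domain, then $p(y|x)$ and $q(y|x)$ form one soft classifier on two disjoint supports. The model is thus a UDA class with a soft ground truth, in which all transfer comes from the coupling in the prior.

**Model of Learner.** The learner knows the graph and $S$. It observes a sample $s_{m,n}$ of $m$ labeled examples from $p$ and $n$ unlabeled examples from $q$. We keep the graph fixed and let $N\to\infty$ with
$$m=N^{a+o(1)},\qquad n=N^{b+o(1)},\qquad a,b>0.$$

**Performance Metrics.** Let $(X,Y)\sim q$ be a test example, and let $\mu_N:=\mathbb E[Y\mid s_{m,n},X]$. The optimal learner predicts $\operatorname{sgn}\mu_N$. The optimal overall risk and the expected PTLU are
$$R^*_{m,n}=\frac{1-\mathbb E|\mu_N|}{2},\qquad U_{m,n}=\mathbb E\,H_{\rm b}\Big(\frac{1+\mu_N}{2}\Big),$$
where $H_{\rm b}$ is the binary entropy. Dong et al. (2025) form the posterior from the sample alone. We also condition on $X$, since a draw from $q$ is informative about a classifier that is coupled to $q$. The *oracle risk* is $R^{\rm or}:=\mathbb E\min_y q(y|X)$.

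## 3 Optimal Learner, Optimal Risks, and Phase Transitions

### 3.1 Visible Nodes and Free Sets

The *family* $F_v$ of a node $v$ consists of $v$ and its parents, with $Y$ removed. Put $k_v:=|F_v|$, so that the table of $v$ has order $N^{k_v}$ entries. The *label nodes* are $Y$ and its children. They form a set $\mathcal M$, and their families are the *label families*.

For label nodes, write $i\prec j$ if $F_i\subsetneq F_j$. By acyclicity, distinct label nodes have distinct families, $F_Y$ contains no child of $Y$, and $i\prec j$ implies $j\notin F_i$.

A label node $j$ is **visible** if $k_j<b$, or if $j$ is invariant and $k_j<a$. We make two assumptions.

**(A1)** None of $a$, $2b$ and $a+b$ is an integer.

**(A2)** $Y$ is visible. This always holds if $Y$ has no parents.

A set $Z$ of features with $|Z|<b$ is called

- **anchored** if some invariant label node $i$, with $F_i$ not a proper subset of $Z$, satisfies $|F_i\cap Z|<a$ and $|Z|+k_i<a+b$;
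- **tied** if some label node $i$, with neither of $F_i$ and $Z$ containing the other, satisfies $|Z|+k_i<2b$;
- **free** if it is neither anchored nor tied.

To interpret these terms, consider the target examples in one *fiber* $\{x:x_Z=z\}$. Two examples that agree on $F_i$ read the same entry of table $i$, and are therefore more likely to share a label. If $Z$ is anchored, the fiber has many collisions with source examples, which act as noisy labels. If $Z$ is tied, it has many collisions with other fibers, which allow their labels to be compared.

A label node is *free* if its family is free, and $\mathcal C$ denotes the set of free nodes. A free node $c$ is **opaque** if no label node $i\succ c$ satisfies $k_c+k_i<2b$. Its fibers then lack internal collisions as well. Finally, the problem is **blind** if some subset of $F_Y$, possibly empty, is free.

**Lemma 1.** *Let $Z$ be free.*

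1. *Every visible node $i$ has $F_i\subsetneq Z$ or $F_i\supseteq Z$. In the second case $k_i<b$, and if $i$ is also invariant then $a<|Z|$.*
2. *Every invariant label node $i$ that is not visible has $a+b<|Z|+k_i$.*

Thus $\mathcal C$ is a chain, and each of its members is comparable with every visible node. An opaque node, if there is one, is the largest visible node.

### 3.2 Optimal Learner

For a node $v$ and an input $x$, the *entry* $\xi_v(x)$ is the pair whose $y$-component is the value of the target table of $v$ at $(x,y)$. We multiply it by $N$ if $v$ is a feature and by $2$ if $v=Y$, so that each component has mean one. For a label node $j$ with $k_j<b$, define
$$A_j:=\prod_{i\prec j}\xi_i,\qquad B_j:=A_j\,\xi_j.$$
Let $B$ be the product of the entries of all visible nodes. For a free node $c$, define
$$\zeta_c:=\frac{B_{c,+}+B_{c,-}}{2}\Big(\frac1{A_{c,-}}-\frac1{A_{c,+}}\Big),\qquad \tau_c:=\tanh\big(w(B_c)\,\zeta_c\big).$$
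Now define the following function of the entries at $x$:
$$
\mu(x):=\begin{cases}
0,&\text{if the problem is blind},\\[3pt]
w(B)\displaystyle\prod_{c\in\mathcal C}\tau_c,&\text{if it is not blind and no node is opaque},\\[3pt]
\Big(\coth\zeta_o-\dfrac1{\zeta_o}\Big)\displaystyle\prod_{c\in\mathcal C\setminus\{o\}}\tau_c,&\text{if it is not blind and } o \text{ is opaque}.
\end{cases}\tag{1}
$$

**Theorem 1.** *For every graph, every set of shifted nodes and every $(a,b)$ satisfying (A1) and (A2),*
$$\mathbb E\,|\mu_N-\mu(X)|\to0 .$$
*Moreover, a function $\hat\mu$ with $\mathbb E|\hat\mu(X)-\mu_N|\to0$ can be computed from the sample in time polynomial in $N$.*

Formula (1) has a simple reading. Tables that are not visible drop out. If the visible tables were known, the posterior mean of the label would be $w(B)$. At each free node, however, the learner loses track of which class is which and must guess from the prior. The factor $\tau_c$ is the reliability of that guess.

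### 3.3 Optimal Risks and Posterior Target Label Uncertainty

Let $\mathbb P_*$ be the law under which the variables $\xi_{j,+}\sim{\rm Gamma}(2,1)$ and $\xi_{j,-}\sim{\rm Exp}(1)$, for $j\in\mathcal M$, are all independent.

**Corollary 1.** *Under (A1) and (A2),*
$$R^*_{m,n}\to\frac{1-\mathbb E_*|\mu|}{2},\qquad U_{m,n}\to\mathbb E_*\,H_{\rm b}\Big(\frac{1+\mu}{2}\Big).$$
*Unless the problem is blind, the first limit equals $\mathbb P_*(\mu<0)$.*

Both limits are piecewise constant in $(a,b)$. They can jump only where $a$, $2b$ or $a+b$ crosses an integer.

Define the *key set* $K$ to be the largest label family that is comparable with every label family. If there is none, let $K$ be the intersection of all label families.

**Corollary 2.** *Under (A1) and (A2), $R^*_{m,n}-R^{\rm or}\to0$ if and only if all of the following hold:*

1. *$b>k_j$ for every shifted label node $j$, and $\max\{a,b\}>k_j$ for every invariant one;*
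2. *some invariant label node has a family containing $K$;*
3. *$a>|K|$.*

Given enough unlabeled data, the number of labels needed is therefore governed by $N^{|K|}$, however large the tables are. If condition 2 fails, no polynomial sample size is enough.

### 3.4 Examples and Comparison with Identifiability

Let $e_r$ be the limiting risk of predicting from $r$ known label tables. Appendix E shows that
$$e_1=\tfrac14,\qquad e_2=\tfrac16,\qquad e_3=\tfrac{\pi^2}{16}-\tfrac12\approx0.117 .$$
In each example, $Y$ is a parent of every feature.

**Example 1 (label shift).** There is one feature, and only $Y$ is shifted. The optimal risk tends to $1/2$ if $a+b<1$, to $1/4$ if $a<1<a+b$, and to the oracle value $1/6$ if $a>1$. Learning begins at $mn\approx N$, so the two samples can be traded against each other. Reaching the oracle requires about $N$ labels, whatever $b$ is.

**Example 2 (a joint shift).** There are two features and an edge $1\to2$. The nodes $Y$ and $1$ are shifted. The limiting risk is as follows.

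| Region | $\lim R^*_{m,n}$ |
|---|---|
| $a+b<2$ | $1/2$ |
| $a>2,\ b>1$ | $\pi^2/16-1/2$ |
| $a>2,\ b<1$; or $1<a<2,\ a+b>3$ | $1/6$ |
| elsewhere | $1/4$ |

PTLU has further transitions that the risk does not show. For instance, inside the last region node $1$ ceases to be opaque at $n\approx N^{3/2}$. There $\mu$ changes from $\coth\zeta_1-1/\zeta_1$ to $w(B_1)\tau_1$. The prediction stays the same, but its uncertainty drops.

**Example 3 (easy but not identifiable).** There are two non-adjacent features. Both are shifted, and $Y$ is invariant. For every $N$, the conditional $q(y|x)$ is almost surely not determined by $p$ and $q(x)$. Yet $K=\emptyset$, so the learner matches the oracle for every $a>0$ and $b>1$. This is a precise form of the soft identifiability suggested by Zhang et al. (2020).

**Example 4 (identifiable but hard).** There are four features, with edges from $1$ to each of $2,3,4$. Only $Y$ is invariant. For every $N\ge 2$, the distribution $q(x,y)$ is almost surely determined by $p$ and $q(x)$. But $K=\{1\}$ and condition 2 fails, so the excess risk has a positive limit at every admissible $(a,b)$. An infinite-sample analysis reports no excess risk for this class, although no polynomial sample size removes it.

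## 4 Concluding Remarks

We have computed the optimal risk and the PTLU for Bayesian networks with a shared graph and large alphabets. Both follow from comparing the sample sizes with the sizes of the families around the label. This gives a direct way to compare candidate source domains, or to decide whether more labeled or more unlabeled data would help.

The results concern binary labels, the uniform prior and a fixed graph. We do not treat the critical lines, or the case in which the label's own table is not visible. With more classes, we expect collisions of three or more examples to create further phases. These questions remain open.

# Appendix

## A Summary of Notations

| Notation | Description |
|---|---|
| $F_v,\ k_v$ | The family of $v$ and its size |
| $\mathcal M,\ \mathcal C$ | The label nodes and the free nodes |
| $\xi_v(x)$ | The rescaled target entry of $v$ at $x$ |
| $A_j,\ B_j,\ B$ | Products of entries over $i\prec j$, over $i\preceq j$, and over visible nodes |
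| $Q^Z$ | The product of $\xi_v$ over all nodes $v$ with $F_v\subseteq Z$ |
| $\Sigma^Z,\ \Delta^Z$ | $(Q^Z_++Q^Z_-)/2$ and $(Q^Z_+-Q^Z_-)/2$ |
| $Q,\ \Sigma,\ \Delta$ | The same quantities when $Z$ is the set of all features |
| $\tilde Q^Z,\ \tilde Q,\ \tilde\Delta$ | Their source analogues |
| $\mathbb P_0$ | The limit law of the entries |
| $C$ | A constant depending only on the graph |

## B Preliminaries

**Proof of Lemma 1.** Let $i$ be visible, with $F_i$ not a proper subset of $Z$. If $i$ were invariant with $k_i<a$, it would anchor $Z$. Hence $k_i<b$. Since $i$ does not tie $Z$, we get $F_i\supseteq Z$. If $i$ is invariant and $|Z|<a$, then $|Z|+k_i<a+b$ and $i$ anchors $Z$. This proves part 1.

In part 2 we have $k_i>b>|Z|$. Since $i$ does not anchor $Z$, either the claim holds or $a<|F_i\cap Z|\le|Z|$. The latter also gives the claim. $\square$

**The limit law.** Under $\mathbb P_0$, distinct entries are independent, with the following laws.

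- For a child of $Y$, the two components are independent ${\rm Exp}(1)$ variables.
- For $Y$, the entry is $(1+u,1-u)$ with $u$ uniform on $[-1,1]$.
- For any other node, both components equal one ${\rm Exp}(1)$ variable.

Any $L$ rescaled coordinates of a uniform row of length $N$ have density
$$\prod_{l\le L}(1-l/N)\,(1-t/N)^{N-L-1},$$
where $t$ is their sum. So for $L=O(\log^2N)$, their law is within $o(1)$ in total variation of that of independent ${\rm Exp}(1)$ variables. In particular, any bounded number of distinct entries converges to $\mathbb P_0$ in total variation. Every moment of an entry is bounded uniformly in $N$.

Throughout, $x$ denotes a uniform point of $[N]^d$, independent of the tables and the sample. Since $q(x,y)=Q_y(x)/(2N^d)$, every bounded function $H$ of an input, the tables and the sample satisfies
$$\mathbb E\,H(X)=\mathbb E[\Sigma(x)H(x)],\qquad \mathbb E[Y H(X)]=\mathbb E[\Delta(x)H(x)].\tag{2}$$
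As $\Sigma(x)$ is bounded in $L^2$, convergence in probability at $x$ implies convergence in probability at $X$.

We will average over points $x,x'$ that are uniform subject to $x_F=x'_F$ for some set $F$. Under $\mathbb P_0$, their entries from one table are identified if its family lies in $F$, and are independent otherwise. An invariant node has a single table, used by both domains.

**Lemma 2.** *Declare some coordinates of $x,x'$ fixed, and call an entry fixed if it depends only on fixed coordinates. Let $\varphi$ be a measurable function, of polynomial growth, of the source and target entries at $x$ and $x'$. Then the average of $\varphi$ over the other coordinates differs from $\mathbb E_0[\varphi\mid\text{fixed entries}]$ by $o(1)$ in $L^2$.*

*Proof.* Subtract the conditional expectation from $\varphi$. The second moment of the average is $\mathbb E[\varphi^{(1)}\varphi^{(2)}]$, where the two copies use independent draws of the averaged coordinates. With probability $1-O(1/N)$, there is no accidental coincidence among the coordinates. Convergence in total variation and the moment bounds then let us pass to $\mathbb P_0$. There the two copies are independent and centered given the fixed entries. $\square$

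**Swaps.** Suppose that the problem is not blind, so that every free node is a child of $Y$. For $c\in\mathcal C$, let $T_c$ act on the visible entries at a point by
$$\xi_c\mapsto \bar B_c/A_c,\qquad \xi_j\mapsto\bar\xi_j\quad(j\succ c),\tag{3}$$
leaving the other entries unchanged. It is an involution that preserves $\mathbb P_0$-null sets.

By Lemma 1, $T_c$ swaps the two components of the product over any downward closed set of visible nodes containing $c$. It therefore changes the signs of $w(B)$ and $w(B_c)$, and of $w(B_{c'})$ and $\zeta_{c'}$ for free $c'\succ c$. It preserves $\zeta_c$ and all quantities below $c$. Hence **$\mu$ is invariant under every $T_c$.**

## C Proof of Theorem 1: The Learner

Call a function of $x$ and the tables *estimable* if some statistic, computable in time polynomial in $N$, differs from it by $o(1)$ in probability.

**Proposition 1.** *$\mu(x)$ is estimable.*

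The learner takes a bounded number of steps. Each step uses fresh Poisson samples with mean sizes $m/C$ and $n/C$. These can be cut from the data with probability tending to one, and we keep writing $m,n$ for their means.

### C.1 Frequencies

**Lemma 3.** *The following are estimable:*

- *$\Sigma^Z$ for $|Z|<b$, with error tending to zero in $L^2$;*
- *$\tilde Q^Z$ for $|Z|<a$;*
- *$\xi_v$, if $v\notin\mathcal M$ and $k_v<b$, or if $v$ is invariant and $k_v<a$.*

*Proof.* Count the target examples that agree with $x$ on $Z$, and multiply by $N^{|Z|}/n$. Given the tables, the mean is the average of $\Sigma$ over the coordinates outside $Z$. By Lemma 2, this is $\Sigma^Z+o(1)$ in $L^2$. The expected conditional variance is $N^{|Z|}/n\to0$. The source is treated in the same way, one label at a time. Each entry in the last item is a ratio of two such rescaled marginals, whose limits are almost surely positive. $\square$

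### C.2 Collisions

For $I\subseteq\mathcal M$, let $\Sigma_I$ and $\Delta_I$ be the half-sum and half-difference of the components of $\prod_{j\in I}\xi_j$.

**Lemma 4.** *For nonempty $I,J\subseteq\mathcal M$, we have $\mathbb E_0[\operatorname{sgn}(\Delta_J)\,\Sigma_{\mathcal M}\,\Delta_I]>0$.*

*Proof.* Write $\xi_j=\rho_j(1+u_j,1-u_j)$, where $u_j$ is uniform on $[-1,1]$ and independent of $\rho_j$. The $\rho_j$ contribute a positive constant. By the symmetry $u\mapsto-u$, we may replace $\Sigma_{\mathcal M}$ by $\prod_j(1+u_j)$. The expectation is then a positive multiple of
$$(4/3)^{|I|}m_1-(2/3)^{|I|}m_2 .$$
Here $m_1$ and $m_2$ are means of $\operatorname{sgn}\sum_{j\in J}\operatorname{artanh}u_j$ for independent $u_j$. For $j\notin I$, the density is proportional to $1+u$. For $j\in I$, it is proportional to $(1+u)^2$ in $m_1$ and to $1-u^2$ in $m_2$. The sign is odd and nondecreasing in $u$, so stochastic domination gives $m_1\ge m_2$ and $m_1>0$. $\square$

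Let $j$ be a label node, and let $W$ be a set of features containing no label family. A *$W$-labeler* for $j$ is a function $h:[N]^d\to\{\pm1\}$, computed in earlier steps, such that
$$h(x)=\sigma(x_W)\operatorname{sgn}\Delta^{F_j}(x)\tag{4}$$
with probability tending to one. The sign function $\sigma$ may depend on the tables and the earlier samples. In the averages below, we may replace $h$ by the right side of (4). By Cauchy–Schwarz, this costs $o(1)$ in $L^1$.

**Lemma 5.** *Let $W$ be anchored by a node $i$ with $F_i\not\subseteq W$. Then $\Delta^W$ is estimable. Given a $W$-labeler, $\sigma(x_W)$ is estimable too.*

*Proof.* Let $h$ be $1$ or the labeler, and let $\phi$ be a bounded function of the label. Fix $z\in[N]^W$. There are $E=N^{|F_i\setminus W|}$ values $e$ of $x_{F_i}$ compatible with $z$.

Let $U_e$ be the sum of $h$ over target examples with $x_W=z$ and $x_{F_i}=e$. Let $V_e$ be the sum of $\phi(y')$ over source examples $(x',y')$ with $x'_{F_i}=e$. Put
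$$\lambda=nN^{-|W\cup F_i|},\qquad\nu=mN^{-k_i},\qquad \Psi(z)=\frac1{E\lambda\nu}\sum_eU_eV_e .$$
Given the tables and $h$, all the $U_e$ and $V_e$ are independent Poisson sums. So the expected conditional variance of $\Psi(z)$ is at most
$$\frac{C(\lambda\nu+\lambda^2\nu+\lambda\nu^2)}{E\lambda^2\nu^2}=C\Big(\frac{N^{|W|+k_i}}{mn}+\frac{N^{|W\cap F_i|}}{m}+\frac{N^{|W|}}{n}\Big)\to0 .$$
The conditional mean is the average of $h(x)\Sigma(x)\cdot\frac12\sum_{y'}\phi(y')\tilde Q_{y'}(x')$ over $x,x'$ with $x_W=z$ and $x_{F_i}=x'_{F_i}$. We evaluate it by Lemma 2.

First take $h=1$ and $\phi(y')=1+y'$. The averaged entries common to $x$ and $x'$ belong to the invariant nodes $v$ with $F_v\subseteq F_i$ and $F_v\not\subseteq W$. Over these nodes,
$$\prod_v\mathbb E_0[\xi_{v,y}\,\xi_{v,y'}]=\alpha+\beta yy'.\tag{5}$$
For $y=y'$ and $y\ne y'$ respectively, the factors are $2$ and $1$ for a child of $Y$, $4/3$ and $2/3$ for $Y$, and $2$ and $2$ otherwise. Since $i$ is among these nodes, $\beta>0$. Thus, in probability,
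$$\Psi=\tilde Q_+^{W\cap F_i}\,(\alpha\Sigma^W+\beta\Delta^W)+o(1).$$
Lemma 3 now gives $\Delta^W$.

Next take the labeler and $\phi(y')=y'$. The sign $\sigma(z)$ factors out of the average. The nodes outside $\mathcal M$ contribute a positive factor, bounded away from zero in probability. No label entry is fixed, because $W$ contains no label family. The label entries therefore contribute the expectation in Lemma 4, with $J=\{l:l\preceq j\}$ and with $I$ the set of invariant nodes $l\preceq i$. Hence $\operatorname{sgn}\Psi(x_W)=\sigma(x_W)$ with probability tending to one. $\square$

The next lemma recovers a rank-one matrix from sparse observations. The use of the cut norm for this purpose follows Guédon & Vershynin (2016). Huang et al. (2018) study a related problem for a single probability matrix. We use the following result of Alon & Naor (2006): there are a constant $c_0>0$ and a polynomial-time algorithm that, given a real matrix $M$, finds sign vectors $g,g'$ for which $g^\top Mg'$ is at least $c_0$ times its maximum over all sign vectors.

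**Lemma 6.** *Let $|W|<b$, and let $i$ be a label node with $F_i\not\subseteq W$ and $|W|+k_i<2b$. Suppose that either*

- *$W$ contains a label family, and $D:=\Delta^W$; or*
- *a $W$-labeler is given, and $D:=\kappa\,\sigma\,\Sigma^W$ for a suitable constant $\kappa>0$.*

*Then one can compute $\hat D$ in polynomial time such that, for some sign function $\sigma'$ of $x_{W\cap F_i}$, the average of $|\hat D-\sigma'D|$ over $x_{W\setminus F_i}$ tends to zero in probability.*

*Proof.* A *slice* is a subset of $[N]^W$ on which the coordinates in $W\cap F_i$ are constant. For a kernel $\Gamma(z,z')$ on pairs in a common slice, put
$$\|\Gamma\|_\square:=\max_{g,g':[N]^W\to\{\pm1\}}\operatorname{avg}_{z,z'}\,g(z)g'(z')\Gamma(z,z').$$
This is the average of the corresponding norms on the slices, and is at most the $L^1$ norm.

Let $h$ be $1$ in the first case and the labeler in the second. Let $\Gamma(z,z')$ be the average of $h(x)h(x')\Sigma(x)\Sigma(x')$ over $x,x'$ with $x_W=z$, $x'_W=z'$ and $x_{F_i}=x'_{F_i}$.

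*Step 1: estimating $\Gamma$.* Let $n_0=\min\{n/2,N^{k_i}\}$. Split the target sample into $r=\lfloor n/(2n_0)\rfloor$ pairs of independent Poisson batches of mean size $n_0$. A *unit* $u$ consists of one pair of batches and one value of $x_{F_i}$.

Let $X_u(g,g')$ be the sum of $g(x_W)g'(x'_W)h(x)h(x')$ over all pairs of examples with that value, one from each batch. Let $V_u$ be the number of these pairs. With $M=rn_0^2N^{-k_i}$, the bilinear form $M^{-1}\sum_uX_u$ defines a kernel $\hat\Gamma$ whose conditional mean is $\Gamma$.

Given the tables and $h$, the units are independent and $|X_u|\le V_u$. Since $n_0\le N^{k_i}$, the moment bounds give $\sum_u\mathbb EV_u^2\le CM$. There are $4^{N^{|W|}}$ choices of $(g,g')$. Symmetrization and the maximal inequality for Rademacher sums yield
$$\mathbb E\|\hat\Gamma-\Gamma\|_\square\le C\sqrt{N^{|W|}/M}.$$
This tends to zero, because $M$ has order $\min\{n,\ n^2N^{-k_i}\}$.

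*Step 2: the form of $\Gamma$.* In the first case, Lemma 2 gives
$$\Gamma=\alpha\,\Sigma^W\otimes\Sigma^W+\beta\,\Delta^W\otimes\Delta^W+o(1)\quad\text{in }L^1 .$$
Here $\alpha$ and $\beta>0$ are as in (5), with the product now over all $v$ such that $F_v\subseteq F_i$ and $F_v\not\subseteq W$. We subtract the first term, using the $L^2$ estimate of Lemma 3, and divide by $\beta$.

In the second case, Lemma 2 gives $\Gamma=\kappa^2(\sigma\Sigma^W)\otimes(\sigma\Sigma^W)+o(1)$. The constant $\kappa^2$ is a positive multiple of
$$\mathbb E_0\Big[\big(\mathbb E_0[\operatorname{sgn}(\Delta_J)\Sigma_{\mathcal M}\mid \xi_l,\ l\in I]\big)^2\Big],$$
where $I=\{l:l\preceq i\}$ and $J=\{l:l\preceq j\}$. It is positive by Lemma 4, since $\Delta_I$ is a function of the conditioning variables.

In both cases we obtain a kernel, again denoted $\hat\Gamma$, with $\mathbb E\|\hat\Gamma-D\otimes D\|_\square\to0$.

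*Step 3: extracting $D$.* Work on a random slice, with normalized inner products and norms. Let $\varepsilon$ be the cut-norm error on this slice and let $\delta=\|D\|_1$. In probability, $\varepsilon\to0$ and $\delta$ is bounded away from $0$ and $\infty$, since $|D|$ has an almost surely positive limit law.

Apply the Alon–Naor algorithm to $\hat\Gamma$, and put $t=\langle g,D\rangle$. Then $|t|\delta\ge c_0(\delta^2-\varepsilon)-\varepsilon$, so $|t|$ is bounded away from zero in probability. Also,
$$\|\hat\Gamma g-tD\|_1\le\varepsilon,\qquad|\langle g,\hat\Gamma g\rangle-t^2|\le\varepsilon .$$
Take $\hat D=\hat\Gamma g/\sqrt{\langle g,\hat\Gamma g\rangle}$, or $\hat D=0$ if the radicand is not positive. The claim holds with $\sigma'=\operatorname{sgn}t$. $\square$

### C.3 Proof of Proposition 1

We may assume that the problem is not blind. Go through the non-opaque free nodes in increasing order, and apply $T_c$ whenever the current value of $w(B_c)$ is negative. Call the resulting entries $\xi^*_j$. They give the same value of $\mu$.

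For $k_j<b$, the pair $B_j^*$ is either $B_j$ or $\bar B_j$. Put $s_j=1$ in the first case and $s_j=-1$ in the second. If no free node is $\preceq j$, then $s_j=1$.

We show, by induction on $k_j$, that $\xi_j^*$ is estimable for every visible node $j$ that is not opaque.

Suppose first that $j$ is invariant with $k_j<a$. Then $j$ anchors every subset of $F_j$ of size less than $b$. So no free node is $\preceq j$, we have $\xi_j^*=\xi_j$, and Lemma 3 applies.

Otherwise $k_j<b$, and all $i\prec j$ are visible and not opaque. Lemma 3 gives $\Sigma^{F_j}$ and the entries of all nodes $v\notin\mathcal M$ with $F_v\subseteq F_j$. It suffices to estimate $s_j\Delta^{F_j}$. Indeed, this gives $B_j^*$, and dividing by the lower entries gives $\xi_j^*$. There are three cases.

*Case 1: $F_j$ is anchored.* The anchoring node is not $j$, so its family is not contained in $F_j$. It also anchors every subset of $F_j$, so $s_j=1$. Apply Lemma 5.

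*Case 2: $F_j$ is free.* As $j$ is not opaque, Lemma 6 applies to $W=F_j$ and some $i\succ j$. It gives $|\Delta^{F_j}|=s_j\Delta^{F_j}$.

*Case 3: $F_j$ is tied by $i$.* Put $W=F_i\cap F_j\subsetneq F_j$. Lemma 6, applied to $F_j$, gives $\sigma(x_W)\Delta^{F_j}$ for some sign function $\sigma$.

Any free node $c\prec j$ has $k_c+k_i<2b$, so $F_c$ is comparable with $F_i$. Since $F_i\not\subseteq F_j$, this forces $F_c\subseteq W$.

Suppose that $W$ contains a label family. Averaging over $x_{F_j\setminus W}$ gives $\sigma(x_W)\Delta^W$, by Lemma 2. Each swap that affects $B_j$ also swaps the product of the label entries with families inside $W$, and the other swaps affect neither. The induction hypothesis therefore gives $s_j\operatorname{sgn}\Delta^W$. Since $\Delta^W\neq0$ almost surely under $\mathbb P_0$, we can estimate
$$s_j\Delta^{F_j}=(\sigma\Delta^{F_j})\cdot\operatorname{sgn}(\sigma\Delta^W)\cdot(s_j\operatorname{sgn}\Delta^W).$$

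Suppose instead that $W$ contains no label family. Then $s_j=1$, and we have both $|\Delta^{F_j}|$ and a $W$-labeler. The set $W$ is not free. Otherwise Lemma 1 and (A2) would give $W\subseteq F_Y$, and the problem would be blind.

If $W$ is anchored, Lemma 5 recovers $\sigma$ and we are done. If $W$ is tied by $i'$, apply Lemma 6 and multiply the labeler by $\operatorname{sgn}\hat D$. This gives a labeler for the smaller set $W\cap F_{i'}$, and we repeat. The empty set is never tied, so the process ends at an anchored set. This completes the induction.

Finally, if $o$ is opaque, then $\zeta_o^*$ depends only on the lower starred entries and on $B_{o,+}+B_{o,-}$. This sum is unchanged by the swaps and is estimable by Lemma 3. Substituting into (1) estimates $\mu$. $\square$

## D Proof of Theorem 1: The Converse

Let $g_N$ be any function of an input and the sample, possibly randomized, with values in $[-1,1]$.

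**Proposition 2.** $\mathbb E[(Y-\mu(X))\,g_N(X)]\to0$.

Call the target table of a label node *hidden* if the node is not visible. By (A2), only children of $Y$ have hidden tables. Let $\Xi(x)$ collect the entries at $x$ of all target tables that are not hidden.

We consider two kinds of free set $Z$, each with a map $T$ acting on $\Xi$.

- In the blind case, $Z$ is a free subset of $F_Y$, and $T$ swaps the components of every visible entry.
- Otherwise, $Z=F_c$ for a free node $c$, and $T=T_c$.

Let $\mathcal G_Z$ be the $\sigma$-field of $T$-invariant events. If $c$ is opaque, let $\mathcal G_Z$ instead be generated by $B_{c,+}+B_{c,-}$ and the entries other than $\xi_c$.

**Lemma 7.** *If $\psi$ is bounded and $\mathbb E_0[\psi(\Xi)\mid\mathcal G_Z]=0$, then $\mathbb E[\psi(\Xi(x))\,g_N(x)]\to0$.*

*Proof.* We first treat $Z=F_c$. The rows of table $c$ sum to one, so revealing all other entries would reveal the entry at $x$. We therefore keep several entries secret at once.

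*Step 1: the secret entries.* Let $L=\lceil\log^2N\rceil$. Choose uniformly random points $x^1,\dots,x^L$ that have distinct values at $c$ and agree elsewhere. Each is uniform on $[N]^d$. Call their $Z$-fibers *special*.

Let $\Phi_l$ consist of $\xi_c(x^l)$ and, for every visible $j\succ c$, all target rows of table $j$ whose parent configuration agrees with $x^l$ on $Z$. This makes sense because $Z\subseteq F_j\setminus\{j\}$. Let $t=\sum_l\xi_c(x^l)$.

Let $\Omega$ consist of the points $x^l$ and all remaining parameters of both domains, apart from the hidden tables. In $\Omega$, the remainders of the two affected rows of table $c$ are normalized to sum to one. Their true values are obtained by multiplying by $1-t_y/N$.

By Appendix B, we may take the $2L$ components of the $\xi_c(x^l)$ to be independent ${\rm Exp}(1)$ variables, at a cost of $o(1)$ in total variation. The $\Phi_l$ are then independent given $\Omega$.

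Let $\tilde t$ be $t$ rounded to multiples of $N^{-a-b}$. Give $\tilde t$ a special value if $\max_yt_y>N/2$. That event has vanishing probability, and on it the sample may be defined arbitrarily. The entropy of $\tilde t$ is $O(\log N)$.

Given $\Omega$, the map (3) acts on $\Phi_l$. Let $O_l$ be the unordered set $\{\Phi_l,T\Phi_l\}$. If $c$ is opaque, let $O_l$ instead be $B_{c,+}+B_{c,-}$ at $x^l$. Write $O=(O_l)_l$.

The prior of the rows above $c$ is invariant under swapping labels. So, given $(O,\Omega)$, the conditional law of $\Xi(x^l)$ is the one prescribed by $\mathbb P_0$ given $\mathcal G_Z$. In particular,
$$\mathbb E[\psi(\Xi(x^l))\mid O,\Omega]=0.\tag{6}$$

*Step 2: a good event.* Divide the examples into groups. The target examples in each special fiber form one group. All other examples, including the source sample, form the *outer* group. If $c$ is opaque, make each target example in a special fiber a group of its own.

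Consider a hidden table $i$ and two examples in different groups that both use it. Source examples use it only if $i$ is invariant. Call the two examples a *collision* if they agree on $F_i$, and a *contact* if they agree on $F_i\setminus\{i\}$.

Averaged over the prior, the inputs of two distinct examples have joint probabilities at most $CN^{-2d}$. The expected numbers of target–target and target–source collisions are therefore at most
$$CL\,n^2N^{-|Z|-k_i}\qquad\text{and}\qquad CL\,mn\,N^{-|Z|-k_i}.$$
For contacts, the bounds are $N$ times larger.

The second bound is polynomially small by Lemma 1(2). The first is polynomially small if $F_i$ is incomparable with $Z$, because $Z$ is not tied. It is also polynomially small if $F_i\supsetneq Z$ and $c$ is opaque. Since $k_i>b>|Z|$, the only remaining case is that $F_i\supsetneq Z$ and $c$ is not opaque. Then $Z\subseteq F_i\setminus\{i\}$, so target examples in different groups cannot be in contact.

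If some visible invariant node has a family containing $Z$, then $a<|Z|$ by Lemma 1(1). In that case the probability that a source example lies in a special fiber is at most $mLN^{-|Z|}\to0$.

Hence there is an event $\mathcal E$ of probability $1-o(1)$, determined by the observed inputs and the points $x^l$, on which:

- there are no collisions;
- there are $o(N)$ contacts;
- no source example reads an entry of any $\Phi_l$.

*Step 3: the likelihood.* Fix labels for the target examples, and integrate out the hidden tables. A row read $r$ times, with counts $r_1,\dots,r_N$, contributes
$$\frac{r_1!\cdots r_N!}{N(N+1)\cdots(N+r-1)}.\tag{7}$$
On $\mathcal E$, the numerators factor over the groups. The product of the denominators exceeds its groupwise version by a factor between $1$ and $\exp(\#\text{contacts}/N)$. So the likelihood is $1+o(1)$ times a product over groups, uniformly in the labels. Now sum over the target labels.

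The factor of the outer group depends on $(\Phi_l)_l$ only through $t$. Replacing $t$ by $\tilde t$ changes it by a factor $\exp\big(O((m+n)N^{-a-b-1})\big)=1+o(1)$.

By Lemma 1, every visible node is $\preceq c$ or $\succ c$. So the visible label tables contribute, for an example with label $y$ in the $l$-th special fiber, the number $B_{c,y}$ times the $y$-components of its visible entries above $c$. Apply $T$ to $\Phi_l$ and flip all labels in this group. These contributions do not change, and neither does the group's product of the terms (7). Hence the factor of this group depends on $\Phi_l$ only through $O_l$.

If $c$ is opaque, there are no visible nodes above $c$, and (7) equals $1/N$ for a single example. Each singleton group then contributes a multiple of $B_{c,+}+B_{c,-}$, which again depends only on $O_l$.

Thus, on $\mathcal E$ and for $\tilde t$ not special, the likelihood of the sample is $1+o(1)$ times a function of the sample and $(O,\Omega,\tilde t)$. By Bayes' rule, conditioning on the sample in addition to $(O,\Omega,\tilde t)$ changes the law of $(\Phi_l)_l$ by $o(1)$ in expected total variation.

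*Step 4: removing $\tilde t$.* The $\Phi_l$ are independent given $(O,\Omega)$, so
$$\sum_{l=1}^L I(\Phi_l;\tilde t\mid O,\Omega)\le H(\tilde t)=O(\log N).$$
By (6), Step 3 and Pinsker's inequality,
$$\frac1L\sum_{l=1}^L\big|\mathbb E[\psi(\Xi(x^l))\,g_N(x^l)]\big|\le o(1)+O\big(\sqrt{(\log N)/L}\big)=o(1).$$
Each $x^l$ is uniform, so this proves the lemma for $Z=F_c$.

*The blind case.* Here $Z\subseteq F_Y$ contains no child of $Y$. By Lemma 1, every visible node has all of $Z$ among its parents. Take $L=1$, and let $\Phi_1$ consist of all visible target rows whose parent configuration agrees with $x$ on $Z$. Only whole rows are secret, so $t$ is not needed. Equation (6) and Steps 2 and 3 hold as in the non-opaque case, and they give the conclusion. $\square$

**Proof of Proposition 2.** Condition on the sample, the target labels and all tables that are not hidden. The hidden rows are then independent Dirichlet vectors. The mean of a hidden component $\xi_{i,y}(x)$ is $(1+r')/(1+r/N)$, where $r'$ examples read that component and $r$ examples read its row.

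Since $i$ is not visible and $x$ is uniform, $\mathbb Er'\to0$ and $\mathbb Er/N\to0$. These conditional means therefore tend to one in probability, and their moments are bounded.

Let $\Sigma^\circ$ be $\Sigma$ with the hidden entries replaced by one. By (2), it remains to show that
$$\mathbb E\big[\Sigma^\circ\,(w(B)-\mu)\,g_N(x)\big]\to0.\tag{8}$$
The weight $\Sigma^\circ$ is bounded in $L^2$ and is measurable for every $\mathcal G_Z$. Truncating it and applying Lemma 7 shows that, for bounded $H=H(\Xi)$,
$$\mathbb E[\Sigma^\circ H g_N]=\mathbb E\big[\Sigma^\circ\,\mathbb E_0[H\mid\mathcal G_Z]\,g_N\big]+o(1).\tag{9}$$

In the blind case, $T$ preserves $\mathbb P_0$ and changes the sign of $w(B)$. So (9) gives (8).

Otherwise, let $c$ be free. Under $\mathbb P_0$, given the lower entries, the density of $B_c$ is proportional to
$$\exp\Big(-\frac{B_{c,+}}{A_{c,+}}-\frac{B_{c,-}}{A_{c,-}}\Big).$$
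Given also $B_{c,+}+B_{c,-}$, the variable $w(B_c)$ thus has density proportional to $e^{\zeta_cw}$ on $[-1,1]$. This has two consequences.

- If $c$ is opaque, then $B=B_c$ and $\mathbb E_0[w(B)\mid\mathcal G_{F_c}]=\coth\zeta_c-1/\zeta_c$.
- If $c$ is not opaque, the odds of $\Xi$ against $T_c\Xi$ are $e^{2w(B_c)\zeta_c}$. So $\mathbb E_0[H\mid\mathcal G_{F_c}]=\tau_cH$ whenever $H\circ T_c=-H$.

Start with $H=w(B)$, and apply (9) to the free nodes in decreasing order. After each step, the new function still changes sign under the swaps of all lower free nodes, by Appendix B. After the last step it equals $\mu$. This proves (8). $\square$

**Proof of Theorem 1.** Let $\hat\mu$ be the estimator of Proposition 1, clipped to $[-1,1]$. By (2), $\mathbb E|\hat\mu(X)-\mu(X)|\to0$. With $g_N=\operatorname{sgn}(\mu_N-\hat\mu)$, Proposition 2 gives
$$\mathbb E|\mu_N-\hat\mu|=\mathbb E[(Y-\hat\mu)g_N]=\mathbb E[(Y-\mu)g_N]+\mathbb E[(\mu-\hat\mu)g_N]\to0 .$$
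Both claims follow. $\square$

## E Proofs of the Corollaries and Computations in the Examples

**Proof of Corollary 1.** Given $Y=+1$, the entries at $X$ have density $\prod_v\xi_{v,+}$ with respect to the law of the entries at $x$. In the limit they are independent, and each child of $Y$ has the law specified by $\mathbb P_*$.

The entry of $Y$ is proportional to $(\beta,1-\beta)$ with $\beta\sim{\rm Beta}(2,1)$. Up to scale, this is also its law under $\mathbb P_*$. Rescaling $\xi_Y$ does not change $\mu$, because $Y\prec c$ for every free $c$ when the problem is not blind.

Flipping all labels changes the sign of $\mu$, so the case $Y=-1$ contributes equally. Theorem 1 now gives both limits. If the problem is not blind, then $\mu\ne0$ almost surely. Hence $\operatorname{sgn}\mu_N=\operatorname{sgn}\mu(X)$ with probability tending to one, which gives the last claim. $\square$

**Proof of Corollary 2.** Let $w_{\rm all}=w(\prod_{j\in\mathcal M}\xi_j)$, the mean of $Y$ under $q(\cdot|x)$. In the blind case the risk tends to $1/2$, which exceeds the limiting oracle risk. Otherwise,
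$$R^*_{m,n}-R^{\rm or}\to\mathbb E_*\big[\,|w_{\rm all}|\,\mathbb 1\{\operatorname{sgn}\mu\ne\operatorname{sgn}w_{\rm all}\}\big].$$
If some label node is not visible, its entry can change the sign of $w_{\rm all}$ without changing $\mu$. If all are visible and $c$ is free, then $T_c$ does the same. In either case the limit is positive. If neither occurs, then $\mu=w_{\rm all}$.

So the oracle is matched exactly when condition 1 holds and no label family or subset of $F_Y$ is free. Assume condition 1. By Lemma 1, any such free set is comparable with every label family, and is therefore contained in $K$.

Suppose that conditions 2 and 3 hold, and let $i$ be the node in condition 2. Every $Z\subseteq K$ with $|Z|<b$ has $|Z|<\min\{a,b\}$, while $k_i<\max\{a,b\}$. So $i$ anchors $Z$, and no such set is free.

Conversely, suppose that no label family or subset of $F_Y$ is free. The set $K$ is of this form, and it is comparable with every label family, so it cannot be tied. If $|K|<b$, it must be anchored, which gives conditions 2 and 3. If $|K|>b$, take any label node $i$ with $F_i\supseteq K$. It is visible, so it is invariant with $k_i<a$. Again both conditions hold. $\square$

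**The constants $e_r$.** Write the entries as in Lemma 4, where $\mathbb E\rho_j=1$. Then $1-2e_r$ is the mean absolute value of $\frac12\big(\prod_{j\le r}(1+u_j)-\prod_{j\le r}(1-u_j)\big)$. For $r=1$ and $r=2$, we get $\mathbb E|u_1|=1/2$ and $\mathbb E|u_1+u_2|=2/3$.

For $r=3$, the expression is $u_1+u_2+(1+u_1u_2)u_3$. Integrating over $u_3$ and expanding a geometric series gives
$$\mathbb E\,\frac{(u_1+u_2)^2+(1+u_1u_2)^2}{2(1+u_1u_2)}=\frac12+\sum_{l\ge0\text{ even}}\frac1{(l+1)(l+3)}-\sum_{l\ge1\text{ odd}}\frac1{(l+2)^2}=2-\frac{\pi^2}8 .$$

**Example 1.** The empty set is anchored exactly when $a+b>1$. If $a>1$, both nodes are visible and neither is free. If $a<1<a+b$, the feature is either not visible or opaque. Then $\operatorname{sgn}\mu=\operatorname{sgn}w(\xi_Y)$, and the risk is $e_1$.

**Example 2.** The label families form a chain, so none is tied. The empty set is anchored exactly when $a+b>2$. For $b>1$, the set $F_1$ is anchored exactly when $a>1$ and $a+b>3$. If node $1$ is free, it is opaque exactly when $b<3/2$. Node $2$ is visible and not free if $a>2$. Otherwise it is opaque or not visible.

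The table follows from (1), since $\zeta_c$ has the sign of $w(A_c)$. At $b=3/2$, the earlier value of $\mu$ is a conditional expectation of the later one, under the limit law of the entries at $X$. Strict concavity of $H_{\rm b}$ gives the drop in PTLU.

**Example 3.** Let $d_j=q(x_j|+)-q(x_j|-)$. Then
$$q(x_1,x_2)=q(x_1)q(x_2)+q(+)q(-)\,d_1(x_1)d_2(x_2).$$
Keep the three marginals fixed, and replace $(d_1,d_2)$ by $(\lambda d_1,d_2/\lambda)$ with $\lambda$ near one. This changes $q(y|x)$ but not $q(x)$, as in Hall & Zhou (2003). The claim about the risk is Corollary 2 with $K=F_Y=\emptyset$.

**Example 4.** Given $x_1$, the other features follow a mixture of two product distributions on three coordinates. By Kruskal's theorem, such a mixture determines its weights and components up to order, provided that the weights are positive and the components differ in each coordinate (see Allman et al., 2009). These conditions hold almost surely.

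Any competing target distribution is therefore obtained by swapping the labels on some set $I$ of values of $x_1$. Invariance of $Y$ requires
$$\sum_{x_1\in I}\big(q(x_1,+)-q(x_1,-)\big)=0 .$$
Almost surely this fails for every nonempty $I$, so $q$ is identifiable. The claim about the risk is Corollary 2, since the only invariant family, $F_Y=\emptyset$, does not contain $K=\{1\}$.
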